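# Species Sampling Models at Wasserstein Distance Zero

Claude

*Autonomous unpublished manuscript*

## Modelli di Campionamento di Specie a Distanza di Wasserstein Nulla

**Abstract** Catalano, Lijoi and Prünster compare random measures through the largest Wasserstein distance between their masses on half-lines. We ask how much of the marginal likelihood this comparison determines, for species sampling models with a common diffuse base measure. Models at distance zero give the same law to five observations, but not always to six. More generally, equal marginals on partitions into $k$ cells confine the difference between the laws of $n$ observations to an explicit linear space, which is trivial exactly when $n<k(k+1)$. Every sufficiently small element of this space occurs when one of the models is regular, as the Dirichlet and Pitman–Yor processes are. The case $k=2$ gives a negative answer to a question of Pitman. For a Dirichlet process of total mass $\theta$, the largest pathwise Wasserstein distance to a species sampling model with the same marginals on $k$ cells is $(\theta/(1+\theta))^k$, up to a polynomial factor in $k$.

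**Abstract** *Consideriamo due modelli di campionamento di specie con la stessa misura base diffusa e le stesse marginali sulle partizioni in $k$ celle. La differenza tra le leggi di $n$ osservazioni appartiene a uno spazio lineare esplicito, banale se e solo se $n<k(k+1)$. Se uno dei modelli è regolare, ogni elemento abbastanza piccolo di tale spazio si realizza. Il caso $k=2$ risponde negativamente a una domanda di Pitman. Per il processo di Dirichlet determiniamo il tasso esponenziale della massima distanza tra tali modelli.*

**Key words:** Bayes factor, Completely random measures, Exchangeable partitions, Hankel determinants, Wasserstein distance.

## 1 Introduction

Two Bayesian models can be compared through their Bayes factor or through a distance between their priors. For nonparametric priors, Catalano, Lijoi and Prünster [2] proposed the quantity $d_W$, the supremum over half-lines of the Wasserstein distance between the masses of two random measures. They bounded it for completely random measures (CRMs) and computed it for Gamma CRMs that differ in one parameter. A later version takes the supremum over all Borel sets [3]. The two modes of comparison suggest a question: *if two priors are at distance zero, how many observations does a Bayes factor need to tell them apart, and in how many ways can they differ?*

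In [2], $d_W$ is presented as a distance on the laws of random measures. This is correct for CRMs, but it cannot hold in full generality, because $d_W$ involves only one-dimensional marginals. Marginals on Borel sets do determine simple point processes and diffuse random measures [7], while [1] obtains a distance on random probabilities over a compact space by testing against all Lipschitz functions. These results leave open what $d_W$ determines for species sampling models, the class that contains most discrete priors in use.

For this class, $d_W$ vanishes exactly when the number $K_n$ of distinct values among $n$ observations has the same law under both models, for every $n$. The joint law of $(K_n)_{n\ge1}$ determines the partition structure [9]. Pitman [12, Problem 11] asked whether the one-dimensional laws already do so, and pointed out the difficulty of finding a counterexample within infinite partition structures. To our knowledge this problem has remained open.

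We show that the answer is negative, even for the Dirichlet process, and we determine exactly what is lost. The law of $n$ observations has $\mathrm{Par}(n)-1$ degrees of freedom, where $\mathrm{Par}(n)$ is the number of partitions of $n$. Being at distance zero from a Dirichlet process fixes precisely $\lfloor n^2/4\rfloor$ of them. We solve the same problem for marginals on any number $k$ of cells.

Three ingredients are borrowed. Lemma 1 is the moment formula of [8, 12]. The basis in Theorem 1 is a form of the known Gröbner basis of Hankel determinantal ideals [4, 15], for which we include a short proof. The cancellation in Lemma 2 is the antisymmetrization behind the trace identities of matrices [13]. The main new step turns these identities into probability laws on the weights, so that the marginals are preserved at all sample sizes simultaneously.

Section 2 fixes the notation. Section 3 describes the laws of a sample that are compatible with given marginals. Section 4 specializes to Gamma CRMs and the Dirichlet process, and bounds the remaining ambiguity from above and below.

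## 2 Preliminaries

Fix a diffuse probability $G$ on $\mathbb R$. By a *model* we mean a proper species sampling model
$$\tilde P=\sum_{i\ge0}p_i\,\delta_{Y_i},$$
where the random weights $p_i\ge0$ sum to one, and the $Y_i$ are i.i.d. from $G$ and independent of the weights. The order in which the weights are listed does not affect the law of $\tilde P$. We write $\tilde p_1,\tilde p_2,\dots$ for the weights in size-biased order, completed with zeros if necessary, and $R_j=1-\tilde p_1-\dots-\tilde p_j$. Objects attached to a second model $\tilde P'$ carry a prime.

Given $\tilde P$, let $X_1,\dots,X_n$ be i.i.d. from $\tilde P$. The multiplicities of their $K_n$ distinct values form a partition $\lambda$ of $n$, whose probability we denote by $\pi_n(\lambda)$. Given the pattern of ties, the distinct values are i.i.d. from $G$. Hence $\pi_n$ determines the law of the sample, and the Bayes factor between two models is $\pi'_n(\lambda)/\pi_n(\lambda)$.

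Let $W$ be the Wasserstein distance of order 1 on $\mathbb R$. We consider
$$d_W(\tilde P,\tilde P')=\sup_x W\big(\tilde P((-\infty,x]),\tilde P'((-\infty,x])\big),$$
$$D_W(\tilde P,\tilde P')=\inf\ \mathbb E\sup_x\big|\tilde P((-\infty,x])-\tilde P'((-\infty,x])\big|,$$
where the infimum runs over all couplings. The first quantity is the one in [2]. The second is its pathwise counterpart, and it vanishes only when the two laws coincide.

**Definition 1.** Let $k\ge2$. Two models are *$k$-equivalent* if, for every Borel partition $A_1,\dots,A_k$ of $\mathbb R$, the vectors $(\tilde P(A_j))_{j\le k}$ and $(\tilde P'(A_j))_{j\le k}$ have the same law.

Let $m_1,m_2,\dots$ be indeterminates, put $m_0=1$, and write $m_\lambda=\prod_i m_{\lambda_i}$. Let $\mathscr H_n$ be the real span of the $m_\lambda$ with $\lambda$ a partition of $n$. We identify $\pi_n$ with $\sum_\lambda\pi_n(\lambda)m_\lambda\in\mathscr H_n$. A polynomial is evaluated at a finitely supported probability $\nu$ by setting $m_r=\int\xi^r\,\nu(d\xi)$. Define
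$$I_{k,n}=\{\Phi\in\mathscr H_n:\ \Phi(\nu)=0\text{ for every probability }\nu\text{ with at most }k\text{ support points}\}.$$

**Lemma 1.** *Two models are $k$-equivalent if and only if $\pi_n'-\pi_n\in I_{k,n}$ for every $n$. Moreover, the following are equivalent: $d_W(\tilde P,\tilde P')=0$; the models are 2-equivalent; $K_n$ and $K_n'$ have the same law for every $n$.*

*Proof.* Let $f=\sum_j\xi_j\mathbb 1_{A_j}$ and $\nu=\sum_jG(A_j)\delta_{\xi_j}$. Conditioning on the ties gives
$$\mathbb E\Big(\sum_j\xi_j\tilde P(A_j)\Big)^n=\mathbb E\prod_{l=1}^nf(X_l)=\pi_n(\nu).$$
Since $G$ is diffuse, every $\nu$ with at most $k$ support points arises in this way. The law of a bounded vector is determined by the moments of its linear combinations, which proves the first claim. The second follows from the special case $\mathbb E(\tilde P(A)^n)=\mathbb E(G(A)^{K_n})$, because $G((-\infty,x])$ takes every value in $(0,1)$. ∎

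## 3 Models with the Same Marginals

Call a partition $\lambda$ *$k$-spread* if it has $k$ parts $r_1<\dots<r_k$ such that $r_i-r_{i-1}\ge2$ for $i=1,\dots,k$, where $r_0=0$. Let $N_k(n)$ be the number of $k$-spread partitions of $n$. Since $2+4+\dots+2k=k(k+1)$, we have $N_k(n)=0$ if and only if $n<k(k+1)$. For each $k$-spread $\lambda$, fix one choice of $r_1,\dots,r_k$ and set
$$H_\lambda=\det\big(m_{r_i-i+j}\big)_{i,j=0}^k\ \prod_r m_r\ \in\mathscr H_n, \tag{1}$$
where the product runs over the remaining parts of $\lambda$, with multiplicity.

**Theorem 1.** *Let $k\ge2$ and let $\tilde P,\tilde P'$ be $k$-equivalent models.*

1. *The polynomials $H_\lambda$ form a basis of $I_{k,n}$. Thus $\pi_n'-\pi_n$ lies in a space of dimension $N_k(n)$, and $\pi'_n=\pi_n$ whenever $n<k(k+1)$.*
2. *The first $k-1$ size-biased weights have the same joint law under the two models, and $D_W(\tilde P,\tilde P')\le\mathbb E(R_{k-1})$. If $\tilde P$ has at most $k$ atoms almost surely, the two models have the same law.*

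*Proof.* 1. At a probability with at most $k$ support points, the matrix in (1) is a sum of at most $k$ matrices of rank one. Hence $H_\lambda\in I_{k,n}$.

Put $w(\lambda)=\sum_i\lambda_i^2$. The numbers $e_i=r_i-i$ are strictly increasing, so the identity is the only permutation $\sigma$ that maximizes $\sum_i(e_i+\sigma(i))^2$. Therefore $H_\lambda$ equals $m_\lambda$ plus monomials with smaller $w$, and the $H_\lambda$ are linearly independent.

To obtain $\dim I_{k,n}\le N_k(n)$, we show that $I_{k,n}$ contains no nonzero $\Phi=\sum_\mu c_\mu m_\mu$ in which only non-spread partitions appear. Given such a $\Phi$, choose $\lambda$ with $c_\lambda\ne0$ and $w(\lambda)$ maximal. Let $r_1$ be its smallest part that is at least 2, let $r_2$ be its smallest part that is at least $r_1+2$, and so on. This procedure stops after $j\le k-1$ steps, and all parts of $\lambda$ lie in
$$C=\{1\}\cup\{r_1,r_1+1\}\cup\dots\cup\{r_j,r_j+1\}.$$
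Fix numbers $x_r>0$ for $r\in C$, and define
$$\xi_i=t^{2r_i+1}\frac{x_{r_i+1}}{x_{r_i}},\qquad g_i=\frac{t^{r_i^2}x_{r_i}}{\xi_i^{r_i}},\qquad \nu_t=\Big(1-\sum_{i=1}^j g_i\Big)\delta_{tx_1}+\sum_{i=1}^jg_i\delta_{\xi_i}.$$
As $t\to\infty$ we have $g_i\to0$, so $\nu_t$ is eventually a probability with at most $k$ support points. Moreover,
$$g_i\xi_i^r=x_{r_i}\Big(\frac{x_{r_i+1}}{x_{r_i}}\Big)^{r-r_i}t^{\,r^2-(r-r_i)(r-r_i-1)}.$$
Hence $t^{-r^2}m_r(\nu_t)$ tends to $x_r$ for $r\in C$, and to 0 for every other $r\ge1$. It follows that $t^{-w(\lambda)}\Phi(\nu_t)$ tends to $\sum_\mu c_\mu\prod_i x_{\mu_i}$, where the sum is over the $\mu$ with $w(\mu)=w(\lambda)$ and all parts in $C$. This polynomial in $x$ is nonzero, so $\Phi\notin I_{k,n}$. The remaining assertions follow from Lemma 1.

2. Only the $(0,0)$ entry of the matrix in (1) equals $m_0$. Thus every monomial of $H_\lambda$ corresponds to a partition with at least $k$ parts, and $\pi'_n(\mu)=\pi_n(\mu)$ whenever $\mu$ has fewer than $k$ parts. By [10], the probability of a given pattern of ties, with block sizes $n_1,\dots,n_j$ in order of appearance, is
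$$\mathbb E\Big(\prod_{i\le j}\tilde p_i^{\,n_i-1}\prod_{i<j}R_i\Big).$$
These moments determine the law of $(\tilde p_1,\dots,\tilde p_j)$ on the event $R_{j-1}>0$. On the complement, $\tilde p_j=0$. Induction on $j\le k-1$ gives the first claim.

Now couple the models so that they share these $k-1$ weights and all the locations. Their distribution functions then differ by at most $R_{k-1}$. Finally, if $\tilde P$ has at most $k$ atoms, so does $\tilde P'$, because $K_n$ and $K'_n$ have the same law. Both models then have $k$-th size-biased weight equal to $R_{k-1}$. ∎

The converse rests on the following cancellation. Sums over $\sigma$ run over the permutations of $\{0,\dots,k\}$.

**Lemma 2.** *Suppose that, for every $\sigma$, the sequence*
$$p^\sigma=(a_0+b_{\sigma(0)},\dots,a_k+b_{\sigma(k)},p_{k+1},p_{k+2},\dots)$$
*is nonnegative and sums to one. Let $L_\sigma$ be the law of the masses of a partition $A_1,\dots,A_k$ under the model with weights $p^\sigma$. Then $\sum_\sigma\mathrm{sgn}(\sigma)L_\sigma=0$.*

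*Proof.* Condition on the locations. Two of $Y_0,\dots,Y_k$, say $Y_i$ and $Y_j$, lie in the same cell. Exchanging $\sigma(i)$ and $\sigma(j)$ preserves the mass of every cell and reverses the sign. ∎

**Example 1.** Take $a_i=b_i=i/(k(k+1))$, with no further weights. Choosing $\sigma$ uniformly among the even permutations, or among the odd ones, gives two $k$-equivalent models with at most $k+1$ atoms. They are different, because only the identity maximizes the sum of the squared weights. The bound of $k$ atoms in Theorem 1 is therefore sharp. For $k=2$, with weights measured in sixths, the two mixtures are
$$\tfrac13\,(4,2)+\tfrac23\,(3,2,1)\qquad\text{and}\qquad\tfrac13\,(4,1,1)+\tfrac13\,(3,3)+\tfrac13\,(2,2,2).$$
They give the same law to every $K_n$, which already settles [12, Problem 11].

**Definition 2.** A model is *regular* if, for every $d$, its weights can be listed as $p_0,p_1,\dots$, possibly with extra randomization, so that the following holds. With $\omega=(p_i)_{i>d}$, the law of $((p_1,\dots,p_d),\omega)$ is not singular with respect to the product of Lebesgue measure on $\mathbb R^d$ and the law of $\omega$.

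The Dirichlet process [5] and the Pitman–Yor processes with discount in $(0,1)$ [11] are regular. Indeed, in stick-breaking order $(p_0,\dots,p_d)$ has a density, and $\omega$ is the remaining mass times an independent sequence.

A normalized CRM [14] with Lévy intensity $\rho(ds)G(dy)$, where $\rho$ has infinite mass and a nonzero absolutely continuous part, is also regular. To see this, split off a finite, nonzero, absolutely continuous piece of $\rho$. With positive probability it produces exactly $d+1$ jumps, which we list first in random order. Given their sum and all the other jumps, $d$ of them have a joint density, and normalization preserves this property.

**Theorem 2.** *Let $\tilde P$ be a regular model, $k\ge2$ and $n\ge1$. As $\tilde P'$ ranges over the models that are $k$-equivalent to $\tilde P$, the differences $\pi_n'-\pi_n$ form a convex subset of $I_{k,n}$ that contains a neighbourhood of 0 in $I_{k,n}$.*

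*Proof.* The inclusion is Lemma 1, and convexity follows by mixing laws. Let $\ell$ be a linear functional on $\mathscr H_n$ that does not vanish on $I_{k,n}$. We construct two models, $k$-equivalent to $\tilde P$, whose differences are $\pm\Phi$ with $\ell(\Phi)\neq0$. This suffices, because such symmetric pairs then span $I_{k,n}$.

*Step 1: a polynomial that detects $\ell$.* For a summable sequence $x=(x_0,x_1,\dots)$, let
$$\Phi^x=\mathsf E\Big(\sum_ix_i\xi_i\Big)^n\in\mathscr H_n,$$
where $\mathsf E$ is the linear map that sends $\prod_i\xi_i^{e_i}$ to $\prod_im_{e_i}$. Put $f(x)=\ell(\Phi^x)$. For a model with weights $p$ we have $\pi_n=\mathbb E(\Phi^p)$, and so $\ell(\pi_n)=\mathbb E f(p)$. The function $f$ is symmetric and homogeneous of degree $n$. It is therefore a polynomial in $x_0,\dots,x_k$ and in the power sums $s_r=\sum_{i>k}x_i^r$, $1\le r\le n$.

Let $J=\binom{k+1}2$ and $\mathcal V=\prod_{0\le i<j\le k}(\partial_j-\partial_i)$, where $\partial_i=\partial/\partial x_i$. Since $I_{k,n}\ne\{0\}$, we have $n\geq J$, and
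$$\mathcal V\Phi^x=\frac{n!}{(n-J)!}\,\mathsf E\Big[\det(\xi_i^{\,j})_{i,j=0}^k\Big(\sum_ix_i\xi_i\Big)^{n-J}\Big].$$
For $\sum_ie_i=n-J$, the coefficient of $\prod_ix_i^{e_i}$ is a positive multiple of
$$\det(m_{e_i+j})_{i,j=0}^k\prod_{i>k}m_{e_i}.$$
Every $H_\lambda$ has this form, and $\ell(H_\lambda)\neq0$ for some $\lambda$ by Theorem 1. Thus $\mathcal Vf=\Theta(x_0,\dots,x_k,s_1,\dots,s_n)$ for a nonzero polynomial $\Theta$. This polynomial is homogeneous when $s_r$ is given degree $r$. Consequently it does not vanish identically on the hyperplane
$$\mathcal A=\{x_0+\dots+x_k+s_1=1\}.$$

*Step 2: a set on which $\mathcal Vf$ has constant sign.* Take $d=k+n$ in Definition 2, and let $Q$ be the law of the listed weights. Regard $p_0$ as a function of $p_1,\dots,p_d$ and $\omega$, through the constraint that the weights sum to one. Let $\Lambda_0$ be the product measure in Definition 2.

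Fix $\omega$. The map
$$(p_0,\dots,p_d)\mapsto(p_0,\dots,p_k,s_1,\dots,s_n)$$
has Jacobian $n!$ times the Vandermonde determinant of $p_{k+1},\dots,p_{k+n}$. Near any point where these coordinates are distinct, it maps the constraint hyperplane onto an open subset of $\mathcal A$. Hence $\mathcal Vf$ is a nonzero polynomial in $(p_1,\dots,p_d)$ for each $\omega$, and so $\mathcal Vf\neq0$ almost everywhere for $\Lambda_0$.

By regularity, after replacing $\ell$ by $-\ell$ if necessary, there are $c>0$ and a set $B$ of weight sequences such that
$$\Lambda_0(B)>0,\qquad Q\ge c\,\Lambda_0|_B,\qquad \mathcal Vf\ge c\ \text{ on }B.$$

*Step 3: the perturbation.* For $h>0$, let $\tau_\sigma$ add $h(\sigma(i)-i)$ to $p_i$ for $0\le i\le k$. These translations preserve the total weight and the measure $\Lambda_0$. By continuity of translations in $L^1$, the set
$$B_h=\bigcap_\sigma\tau_\sigma^{-1}B\subset B$$
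has positive measure for all small $h$. Put $\Lambda=c\,\Lambda_0|_{B_h}$ and
$$\Delta=\frac1{(k+1)!}\sum_\sigma\mathrm{sgn}(\sigma)\,(\tau_\sigma)_\#\Lambda .$$
Each $(\tau_\sigma)_\#\Lambda$ is bounded by $Q$, and $\Delta$ has total mass zero. Thus $Q+\Delta$ and $Q-\Delta$ are laws of weight sequences. Lemma 2, with $a_i=p_i-hi$ and $b_i=hi$, shows that both define models $k$-equivalent to $\tilde P$.

Finally, as operators on polynomials,
$$\sum_\sigma\mathrm{sgn}(\sigma)\,e^{h\sum_i(\sigma(i)-i)\partial_i}=e^{-h\sum_ii\partial_i}\prod_{i<j}\big(e^{h\partial_j}-e^{h\partial_i}\big)=h^J\mathcal V+O(h^{J+1}).$$
The remainder applied to $f$ is uniform, since all the variables lie in $[0,1]$. Therefore
$$\int f\,d\Delta=\frac{h^J}{(k+1)!}\int\big(\mathcal Vf+O(h)\big)\,d\Lambda>0$$
for small $h$. This integral is $\ell(\pi'_n-\pi_n)$ for the model with weight law $Q+\Delta$. ∎

*Remark 1.* A partition fails to be 2-spread exactly when its parts larger than 1 take at most two consecutive values. If these parts have sum $j\geq2$, there are $\lfloor j/2\rfloor$ possibilities, one for each admissible number of parts. Hence
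$$N_2(n)=\mathrm{Par}(n)-1-\lfloor n^2/4\rfloor .$$
For a regular model, the condition $d_W=0$ thus fixes exactly $\lfloor n^2/4\rfloor$ degrees of freedom of $\pi_n$. At $n=20$ it fixes 100 out of 626.

*Remark 2.* The space $I_{2,6}$ is spanned by
$$m_4m_2+2m_3m_2m_1-m_4m_1^2-m_3^2-m_2^3 .$$
Start from the Ewens sampling formula for six observations. Add $\varepsilon$ and $2\varepsilon$ to the probabilities of $(4,2)$ and $(3,2,1)$, and subtract $\varepsilon$ from those of $(4,1,1)$, $(3,3)$ and $(2,2,2)$. For small $|\varepsilon|$, the result extends to an infinite partition structure in which every $K_n$ keeps its Ewens law. No other kind of change is possible at $n=6$.

## 4 Gamma Completely Random Measures

Let $\tilde\mu$ be a Gamma CRM with rate $b>0$ and base measure $\theta G$, where $\theta>0$. Then $\tilde\mu=T\tilde P$, where $\tilde P$ is a Dirichlet process and $T$ is an independent Gamma variable with shape $\theta$ and rate $b$. By Theorem 2, no number of cells identifies $\tilde P$. We measure the remaining ambiguity by
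$$\mathcal D_k=\sup\{D_W(\tilde P,\tilde P'):\ \tilde P'\text{ is a model $k$-equivalent to }\tilde P\}.$$

**Theorem 3.** *For every $\theta>0$ there is $c_\theta>0$ such that, for all $k\ge2$,*
$$c_\theta\,k^{-\theta-9/2}\Big(\frac\theta{1+\theta}\Big)^{k}\le\mathcal D_k\le\Big(\frac\theta{1+\theta}\Big)^{k-1}.$$
*In particular, $\mathcal D_k^{1/k}\to\theta/(1+\theta)$.*

*Proof.* The ratios $\tilde p_j/R_{j-1}$ are i.i.d. $\mathrm{Beta}(1,\theta)$, so the upper bound follows from Theorem 1. Since $\mathcal D_k$ is nonincreasing, it suffices to prove the lower bound for large $k$. Put $M=k+1$. Below, $c$ denotes positive constants that depend only on $\theta$.

*Step 1: the largest weights.* Let $x_0>\dots>x_k$ be the $M$ largest weights, and let $R=1-\sum_ix_i$. On the region $x_k>R>0$ they have density
$$\theta^MR^{\theta-1}\prod_{i=0}^kx_i^{-1}, \tag{2}$$
and the other weights are $R$ times an independent Poisson–Dirichlet sequence. This classical formula is obtained by dividing the stick-breaking density $\theta^MR^{\theta-1}\prod_i(1-\sum_{l<i}x_l)^{-1}$ by the probability $\prod_i x_i(1-\sum_{l<i}x_l)^{-1}$ of picking these atoms first and in this order.

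*Step 2: a $k$-equivalent model.* Set
$$L=\frac k{1+\theta},\qquad\varepsilon=\frac{e^{-L}}{4M},\qquad h=\frac\varepsilon{2M}.$$
Write $x_i=h(z_i+u_i)$, with $z_i$ an integer and $u_i\in[0,1)$. Let $\mathrm{sgn}(u)$ be the sign of the permutation that sorts $u_0,\dots,u_k$, with value 0 in case of ties. Define
$$E=\{z_0>\dots>z_k\ge2M,\ \ 0<R<hz_k\},\qquad\phi=\mathbb 1_E\,\mathrm{sgn}(u)\prod_{i=0}^k\frac{z_i+u_i}{z_i+1}.$$
On $E$ we have $1/2\le|\phi|\le1$ almost everywhere.

The set $E$ lies in the region where (2) holds. Both $E$ and $R$ are invariant under permutations of the $u_i$. The product of $\phi$ and (2) equals
$$\mathbb 1_E\,\mathrm{sgn}(u)\,\theta^MR^{\theta-1}\prod_i\big(h(z_i+1)\big)^{-1},$$
which is antisymmetric in $u$ for fixed $z$. The corresponding signed measure on weight sequences is therefore a mixture of the signed sums in Lemma 2, with $a_i=hz_i$ and with the $b_i$ equal to the sorted values of $hu_i$. Hence $1+\phi$ is the density, relative to the Poisson–Dirichlet law, of the ranked weights of a model $\tilde P'$ that is $k$-equivalent to $\tilde P$.

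*Step 3: a test function.* Let $\|\cdot\|$ denote the distance to the nearest integer, and put
$$\gamma(u)=\min\Big\{\min_i\|u_i\|,\ \min_{i<j}\|u_i-u_j\|\Big\},\qquad F(x)=h\,\mathrm{sgn}(u)\,\gamma(u).$$
The sign is locally constant where $\gamma>0$, so $F$ is 2-Lipschitz for the supremum norm on $\mathbb R^M$. If two distribution functions differ by at most $\eta$, their jumps at each point differ by at most $2\eta$, and so do their ranked jumps. Therefore
$$4D_W(\tilde P,\tilde P')\ge\mathbb E(F\phi)\ge\frac h2\,\mathbb E\big(\mathbb 1_E\,\gamma(u)\big). \tag{3}$$

*Step 4: the expectation in (3).* Use the coordinates $(R,x_1,\dots,x_k)$, and restrict to
$$R\in[\varepsilon/4,\varepsilon/2],\qquad x_1,\dots,x_k\in[\varepsilon,\varepsilon e^L].$$
Since $\varepsilon e^L=1/(4M)$, we have $x_0>1/2$. Such a point, with $x_1,\dots,x_k$ arranged in decreasing order, belongs to $E$ as soon as $z_1,\dots,z_k$ are distinct. Using (2), the bound $x_0^{-1}\ge1$ and symmetry in $x_1,\dots,x_k$, we get
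$$\mathbb E\big(\mathbb 1_E\,\gamma(u)\big)\ge c\,\frac{\theta^k\varepsilon^\theta L^k}{k!}\ \mathbb E^*\big(\gamma(u)\,\mathbb 1\{z_1,\dots,z_k\text{ distinct}\}\big). \tag{4}$$
Under $\mathbb P^*$ the coordinates are independent, $R$ is uniform on its interval, and each of $x_1,\dots,x_k$ has density $1/(Lx)$ on $[\varepsilon,\varepsilon e^L]$.

For $1\le i<j\le k$,
$$\mathbb P^*(z_i=z_j)\le2\,\mathbb P^*(x_j\le x_i\le x_j+h)\le\frac{2h}L\,\mathbb E^*(x_j^{-1})\le\frac1{ML^2}.$$
A coincidence among $z_1,\dots,z_k$ thus has probability at most $(1+\theta)^2/(2k)$, which is below $1/4$ for large $k$.

The density of $x_i$ is decreasing on its support. So for $i\ge1$ and large $k$, the variable $u_i$ has density at most $1+h/(\varepsilon L)\le2$. Given $x_1,\dots,x_k$, the variable $x_0/h$ is uniform on an interval of length $M/2\geq1$, so $u_0$ has conditional density at most 2. There are at most $M^2$ terms in the minimum that defines $\gamma$, and each is smaller than $\eta$ with probability at most $4\eta$. Hence
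$$\mathbb P^*\big(\gamma(u)<1/(16M^2)\big)\le1/4 .$$
The last expectation in (4) is therefore at least $1/(32M^2)$.

Combining (3) and (4) gives
$$\mathcal D_k\ge c\,M^{-3}\varepsilon^{1+\theta}\,\frac{(\theta L)^k}{k!}\ge c\,M^{-4-\theta}\,\frac{k^ke^{-k}}{k!}\Big(\frac\theta{1+\theta}\Big)^k .$$
Stirling's formula completes the proof. ∎

*Remark 3.* The upper bound is the mean mass left after $k-1$ steps of stick-breaking, the quantity that governs truncation errors [6]. On the exponential scale, knowing all the marginals on $k$ cells locates the Dirichlet process no better than knowing the law of its first $k-1$ sticks. We have not determined the exact polynomial factor.

*Remark 4.* Let $\tilde P'$ be $k$-equivalent to $\tilde P$ with a different law, and take $T$ independent of it. Then $\tilde\mu'=T\tilde P'$ assigns independent Gamma masses to the cells of every Borel partition into $k$ sets. In particular $d_W(\tilde\mu,\tilde\mu')=0$, even if the supremum is taken over all Borel sets, and the formulas of [2, Theorem 2] hold with $\tilde\mu'$ in place of $\tilde\mu$. Yet $\tilde\mu'$ is not completely random, since a CRM is determined by its marginals. Complete randomness therefore cannot be weakened to exchangeability if $d_W$ is to be a distance.
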